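\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\sgn}{\operatorname{sign}}
\allowdisplaybreaks

\begin{document}
\title{A Sharp Log-Log Law for the Value of Prediction in Nondegenerate Two-Scale Storage Systems with I.I.D. Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batteries are a major expense of renewable-powered networks, and forecasts are often proposed as a substitute. This paper determines how much capacity perfect forecasts can save. The model has finitely many batteries coupled by a convex cost, as in coordinated multi-point systems with ahead-of-time and real-time energy trading. Real-time prices lie between two positive constants, planning intervals are i.i.d.\ with a known distribution, and a nondegeneracy condition holds. A predictive scheduler knows the entire future, except that an ahead-of-time purchase may not depend on the unrevealed data of its own interval. Suppose that it comes within $\delta$ of the unlimited-storage cost with lossless batteries of capacity $C$. We prove that a causal controller does the same with capacity $(2+o(1))C\ln\ln(1/\delta)$ as $\delta\to0$. A single-battery system attains this factor, including the constant $2$, along a sequence of accuracies. Averaged over $\ln(1/\delta)$, the capacity ratio is bounded, so prediction never makes the required capacity of smaller order. Leakage changes this conclusion. At leakage rate $\varepsilon$, prediction lowers the smallest attainable gap by a factor $O(\ln(1/\varepsilon))$, and this order is also attained.
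\end{abstract}

\section{Introduction}

Base stations (BSs) that harvest renewable energy and trade with the grid use batteries to move energy from cheap periods to expensive ones. A larger battery brings the bill closer to that of unlimited storage, but capacity is costly. Forecasts look like a cheap substitute, since an operator who sees shortages coming need not hold a permanent reserve against them.

Wang \emph{et al.}~\cite{Wang} formulated this problem for coordinated multi-point (CoMP) systems with two energy markets and leaky batteries. Their controller builds on Lyapunov optimization~\cite{Urg,Qin}. It reaches an optimality gap $\delta$ with lossless batteries of size $O(1/\delta)$, while its guarantee has a positive floor under leakage. They proposed predictive scheduling as a route to smaller batteries. For causal control, faster tradeoffs are known under structural assumptions on the cost. These include square-root and logarithmic laws for queues~\cite{BG,Neely}, and related bounds for batteries~\cite{HN,SK}. They do not say how much more a predictor could gain.

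Earlier work on prediction points in two directions. Serving predicted requests early can drive delay to zero~\cite{Huang}, and lookahead reduces a logarithmically growing mean queue to a bounded one in admission control~\cite{SSX}. On the other hand, foresight improves the quadratic cost of tracking a Brownian path within a fixed distance only by a constant factor~\cite{LS}. That result is the closest precursor of ours. A price of causality for resource sizing was introduced in~\cite{Li} for worst-case demand over a finite horizon. Online and hindsight trading profits were compared at equal capacity in~\cite{Correa,STARS}. Paying for foresight with extra resources is the viewpoint of~\cite{KP}, and a doubly logarithmic exchange rate appears in~\cite{Brustle} for the number of buyers in a stopping problem. To our knowledge, no earlier work determines the capacity that prediction can save under general convex costs.

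We answer this question for any number of coupled batteries and any interval length. We assume i.i.d.\ intervals with a known distribution, real-time prices between two positive constants, and the nondegeneracy condition (A2) below. The predictor sees the whole future, but may not base an ahead-of-time purchase on the unrevealed data of the same interval. Under these assumptions, the contributions are the following.
\begin{itemize}
\item For lossless batteries, prediction reduces the capacity needed for gap $\delta$ by a factor of at most $(2+o(1))\ln\ln(1/\delta)$. The leading constant does not depend on the system and cannot be lowered.
\item The same ratio is bounded on average over $\ln(1/\delta)$. If the required capacity is subpolynomial in $1/\delta$, the ratio has lower limit at most $2e$. This constant is also best possible.
\item At leakage rate $\varepsilon$, prediction lowers the smallest gap by a factor $O(\ln(1/\varepsilon))$, and this order is attained.
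\end{itemize}
The main new tool is a converse for noncausal schedules, obtained from a truncated change of measure. It is paired with a layered causal controller, which combines the buffer partitioning and exponential drift ideas of~\cite{BG,Neely} with Cram\'er--Lundberg exponents. Such exponents were used for storage sizing in~\cite{DNK}.

Section II gives the models and Section III the controller. Section IV proves the bounds, Section V shows that they are sharp, and Section VI concludes.

\noindent\emph{Notation}. A prime on a vector denotes transposition, and a \emph{unit} vector has $\|w\|_1=1$. We write $z^+:=\max\{z,0\}$ and $\avg z_n:=\limsup_{N}N^{-1}\sum_{n<N}z_n$. The letters $c$ and $K$ denote positive constants that depend only on the system, not on capacity, leakage or accuracy. They may change between lines. A subscript $\nu$ allows dependence on $\nu$.

\section{System Models}

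There are $I$ BSs, each with a battery. Interval $n\ge0$ consists of slots $nT,\ldots,(n+1)T-1$ and carries a random vector $\xi_n=(\xi_{n,0},\ldots,\xi_{n,T})$. The part $\xi_{n,0}$ is known at planning time and contains the harvest, the ahead-of-time prices and any forecasts. The part $\xi_{n,\tau}$ contains the channels and real-time prices of the $\tau$-th slot. The $\xi_n$ are i.i.d., with arbitrary dependence inside an interval. For a generic interval, $\mathcal F_\tau$ is the $\sigma$-field generated by parts $0,\ldots,\tau$.

\subsection{Two-Scale Energy Trading}

In each interval the operator chooses a plan $E\in[0,E^{\max}]^I$ and charges $u_1,\ldots,u_T\in[P^{\min},P^{\max}]^I$, where $P^{\min}<0<P^{\max}$. The cost of the interval is
\begin{equation}
\Phi=g(E)+\sum_{\tau=1}^T f_\tau(E,u_\tau).
\end{equation}

\noindent\textbf{(A1)} The random functions $g$ and $f_\tau$ are $\mathcal F_0$- and $\mathcal F_\tau$-measurable, respectively. They are convex, continuous and dominated by an integrable variable. For constants $0<\beta\le\alpha$, raising one entry of $u$ by $h>0$ raises $f_\tau(E,u)$ by an amount in $[\beta h,\alpha h]$.

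In the CoMP model of~\cite{Wang}, $g$ is the ahead-of-time transaction cost and
\[
f_\tau(E,u)=\min_{P\in\mathcal P_\tau}\sum_{i=1}^I G^{\rm rt}_\tau(P_i+u_i-E_i/T).
\]
Here $G^{\rm rt}_\tau$ is the real-time transaction cost, and $\mathcal P_\tau\neq\emptyset$ collects the BS consumptions of all beamformers that meet the users' targets and the power limits. Convexity follows from the cone reformulation in~\cite{Wang}. Thus (A1) holds when real-time prices lie in $[\beta,\alpha]$ and the ahead-of-time cost is integrable.

We choose the energy unit so that $T\max\{P^{\max},-P^{\min}\}\le1$, and put $\gamma:=T\min\{P^{\max},-P^{\min}\}$. The net charge $U:=\sum_\tau u_\tau$ and its partial sums then have entries in $[-1,1]$.

\subsection{Energy Storage}

With capacity $C$ and leakage rate $\varepsilon\in[0,1)$, the state of charge obeys
\begin{equation}\label{eq:dyn}
x(t+1)=(1-\varepsilon)x(t)+u(t),\qquad x(t)\in[0,C]^I .
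\end{equation}
The operator chooses $x(0)$. Summing over $W$ intervals gives
\begin{equation}\label{eq:tel}
\sum_{j=n}^{n+W-1}U_j=x((n+W)T)-x(nT)+\varepsilon\sum_t x(t),
\end{equation}
where $t$ runs over the slots of these intervals.

\subsection{Causal and Predictive Schedules}

A schedule satisfying \eqref{eq:dyn} is \emph{causal} if $x(0)$ is deterministic and every decision depends only on the data revealed so far, including the current slot for a charge. It is \emph{predictive} if $x(0)$ and all $u(t)$ are arbitrary measurable functions of the whole sequence $(\xi_m)_{m\ge0}$, and the plan $E_n$ is any measurable function of $\xi_{n,0}$ and $(\xi_m)_{m\ne n}$. Causal schedules are predictive. By convexity, randomization helps neither class.

\begin{remark}
Some restriction on $E_n$ is necessary. A planner who knows the coming real-time prices can profit from trading one market against the other without any battery, and extra capacity need not make up for that. The restriction is void if $E^{\max}=0$, or if $\xi_{n,0}$ reveals the whole interval. In those cases predictive schedules are fully clairvoyant.
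\end{remark}

\section{Dynamic Resource Management Scheme}

A \emph{rule} $a=(E,u_1,\ldots,u_T)$ is a measurable function of the data of one interval in which $E$ is $\mathcal F_0$-measurable. It is \emph{causal} if each $u_\tau$ is $\mathcal F_\tau$-measurable. Rules form a convex, weakly compact subset of $L^2$. The expected cost $J(a)$ is convex and norm continuous, hence weakly lower semicontinuous. The cost with unlimited lossless storage is
\[
\Phi^*:=\min\{J(a):\ \E U=0\}.
\]
Let $a_0$ be a minimizer. Replacing $u_\tau$ by $\E[u_\tau|\mathcal F_\tau]$, we may take $a_0$ causal.

The \emph{gap} of a schedule is $\avg\E\Phi_n-\Phi^*$. For $\varepsilon=0$, let $C_{\rm c}(\delta)$ and $C_{\rm p}(\delta)$ be the infima of the capacities at which a causal, respectively predictive, schedule has gap at most $\delta$. For $\varepsilon>0$, let $\delta_{\rm c}(\varepsilon)$ and $\delta_{\rm p}(\varepsilon)$ be the infima of the gaps in the two classes over all finite capacities.

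\subsection{Excess Cost and Nondegeneracy}

The map $z\mapsto\min\{J(a):\E U=z\}$ is convex and finite on $[-\gamma,\gamma]^I$. Fix a subgradient $\lambda$ at zero. The \emph{excess cost}
\[
R(a):=J(a)-\lambda'\E U-\Phi^*
\]
is convex and satisfies $0\le R\le K$. Lowering all charges of BS $i$ in $a_0$ to $P^{\min}$ gives a rule with $R\le(\lambda_i-\beta)T|P^{\min}|$. Hence $\lambda_i\ge\beta$.

Given a predictive schedule, freeze $(\xi_m)_{m\ne n}$. The decisions in interval $n$ then form a rule, whose excess cost $R_n$ is a function of the frozen data. Let $X_n$ be the sum of $x(t)$ over interval $n$, and $h_n:=\|X_n\|_1$. By \eqref{eq:tel},
\begin{equation}\label{eq:gap}
\text{gap}=\avg\E[R_n+\varepsilon\lambda'X_n]\ge\avg\E[R_n+\beta\varepsilon h_n].
\end{equation}

Call a rule \emph{price-optimal} if $R=0$. Our nondegeneracy condition is the following.

\noindent\textbf{(A2)} There is no price-optimal rule and $w\ne0$ with $w'U=0$ a.s. For at least one $w$, there is no price-optimal rule with $w'U\le0$ a.s.

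If the price-optimal $U$ is a.s.\ unique, (A2) says exactly that its covariance matrix is nonsingular. The first part of (A2) yields $\bar s>0$ and $\sigma\in(0,\gamma]$ such that
\begin{equation}\label{eq:nd}
R(a)\le\bar s\ \Longrightarrow\ \E(w'U)^2\ge\sigma^2\ \text{ for all unit }w.
\end{equation}
Otherwise, a weak limit of rules and a limit of unit vectors would contradict it.

\subsection{The Cost of an Exponential Drift}

For $\theta>0$ and unit $w$, define
\begin{equation}\label{eq:D}
D(\theta,w):=\min\{R(a):\ \E e^{\theta w'U}\le1\},
\end{equation}
and let $D(\theta):=\sup_w D(\theta,w)$. The minimum is over all rules and is attained by weak compactness. One strictly feasible rule is $a_w$, given by $E=0$ and $u_\tau=-(\gamma/T)\sgn(w)$. It has $w'U=-\gamma$.

\begin{lemma}\label{lem:D}
Under (A1)--(A2), $D$ is nondecreasing and continuous, $D(0+)=0$, and some $\bar\theta>0$ satisfies $0<e^{2T\bar\theta}D(\bar\theta)\le\bar s$. Moreover:

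i) for all $\theta>0$ and unit $w$, some \emph{causal} rule $a_{\theta,w}$ has $\E e^{\theta w'U}\le1$ and $R\le e^{2T\theta}D(\theta)$;

ii) $D(c\rho\theta)\le\rho D(\theta)$ for all $\theta\le\bar\theta$ and $\rho\in(0,1]$.
\end{lemma}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

For $s\in(0,1]$, put
\[
\theta(s):=\max\{\theta\le\bar\theta: D(\theta)\le s\},\qquad b(s):=1/\theta(s).
\]
Informally, at excess cost $s$, every $b(s)$ units of capacity make an excursion $e$ times less likely. The function $b$ is nonincreasing and at least $1/\bar\theta$. Lemma~\ref{lem:D} gives $D(\theta(s))=\min\{s,D(\bar\theta)\}$, and
\begin{equation}\label{eq:b}
D(\theta(s))\ge cs,\qquad b(\rho s)\le Kb(s)/\rho\quad(0<\rho\le1).
\end{equation}

\subsection{Layered Online Control Algorithm}

Let $\varepsilon=0$. The algorithm takes $\delta\in(0,1]$, $\nu\in(0,1)$, and two constants $A,B$ that depend only on $\nu$ and the system.

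\begin{itemize}
\item \textbf{Initialization}: Set $d:=Ab(\delta)$, $\bar k:=\lfloor B^{-1}\ln(1/\delta)\rfloor$ and $z_0:=d\ln(4I)$. For $0\le k\le\bar k$, set $s_k:=\delta e^{kB}$ and
\[
z_{k+1}:=z_k+1+(1+\nu)^2B\,b(s_k).
\]
Use capacity $C:=2(z_{\bar k+1}+2)$ and start half full. Fix a finite set $\mathcal W$ of unit vectors that is $1/(2d)$-dense in the $\ell_1$ unit sphere.

\item \textbf{Layer selection}: At time $nT$, let $y_i:=x_i(nT)-C/2$ and compute
\[
Z(y):=d\ln\sum_{i=1}^I2\cosh(y_i/d).
\]
If $Z\ge z_0$, take $w\in\mathcal W$ nearest to $\nabla Z/\|\nabla Z\|_1$.

\item \textbf{Planning and balancing}: During the interval, apply $a_0$ if $Z<z_0$, apply $a_{\theta(s_k),w}$ if $z_k\le Z<z_{k+1}$, and apply $a_w$ if $Z\ge z_{\bar k+1}$. Update the batteries by \eqref{eq:dyn}.
\end{itemize}

Unlike the controller of~\cite{Wang}, this one uses the distribution of $\xi_n$. It never uses future realizations.

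\begin{remark}
For $I=1$, (A2) excludes only systems in which a bounded battery is already perfect. Indeed, if (A2) fails, then $D\equiv0$. Lemma~\ref{lem:D}-i), whose proof does not use (A2), and weak compactness give causal price-optimal rules with $U\le0$ and with $U\ge0$. Choosing between them by the sign of $y$ yields zero gap at capacity $4$.
\end{remark}

\section{Performance Analysis}

We bound $C_{\rm c}$ from above and $C_{\rm p}$ from below through the same function $b$, and then eliminate $b$.

\subsection{Feasibility and Causal Guarantee}

\begin{proposition}\label{prop:ach}
Assume (A1)--(A2) and $\varepsilon=0$. For each $\nu\in(0,1)$ there are $A,B$ such that, for all $\delta\in(0,1]$, the layered algorithm is feasible on every sample path and has gap at most $K\delta$. Consequently,
\begin{equation}\label{eq:up}
C_{\rm c}(\delta)\le2(1+\nu)\int_\delta^1b(s)\frac{ds}{s}+K_\nu b(\delta).
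\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\subsection{Converse for Predictive Schedules}

\begin{proposition}\label{prop:conv}
Assume (A1)--(A2). Suppose a predictive schedule with capacity $C$ and leakage rate $\varepsilon$ has gap at most $\delta>0$. Then, for all $\theta\le\bar\theta$ and $\nu\in(0,1)$,
\begin{align}
D(\theta)&\le K_\nu\,\delta\,e^{(1+\nu)\theta C},\label{eq:c1}\\
D(\theta)&\le K\delta\qquad\text{whenever }\theta\delta\le c\varepsilon.\label{eq:c2}
\end{align}
\end{proposition}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

Taking $\theta=\theta(s)$ in \eqref{eq:c1} and using \eqref{eq:b}, we obtain
\begin{equation}\label{eq:low}
(1+\nu)C_{\rm p}(\delta)\ge b(s)\,[\ln(s/\delta)-K_\nu],\quad 0<s\le1.
\end{equation}
With $\nu=1/2$ and $s=\delta e^{K_\nu+1}$, this and \eqref{eq:b} give $C_{\rm p}(\delta)\ge cb(\delta)$ for $\delta$ below some $\delta_0\in(0,1)$. Combining the two bounds yields, for $\delta\le\delta_0$,
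\begin{equation}\label{eq:low2}
C_{\rm p}(\delta)\ge c\sup_{\delta\le s\le1}b(s)\,[1+\ln(s/\delta)].
\end{equation}

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Assume (A1)--(A2), i.i.d.\ intervals and $\varepsilon=0$. The ratio $\Gamma(\delta):=C_{\rm c}(\delta)/C_{\rm p}(\delta)\ge1$, defined for $\delta\le\delta_0$, satisfies:

i) $\displaystyle\limsup_{\delta\to0}\frac{\Gamma(\delta)}{\ln\ln(1/\delta)}\le2$;

ii) $\displaystyle\int_\delta^{\delta_0}\Gamma(s)\frac{ds}{s}\le K\ln(1/\delta)$;

iii) if $\ln C_{\rm p}(\delta)=o(\ln(1/\delta))$, then $\liminf_{\delta\to0}\Gamma(\delta)\le2e$.
\end{theorem}

\begin{IEEEproof}
i) Split the integral in \eqref{eq:up} at $\ln(s/\delta)=K_\nu+1$, with $K_\nu$ from \eqref{eq:low}. On the lower part use $b(s)\le KC_{\rm p}(\delta)$, and on the upper part use \eqref{eq:low}. For small $\delta$ this gives
\[
C_{\rm c}(\delta)\le\bigl[2(1+\nu)^2\ln\ln(1/\delta)+K_\nu\bigr]C_{\rm p}(\delta).
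\]
Let $\delta\to0$ and then $\nu\to0$.

ii) The function $H(v):=b(e^{-v})$ is nondecreasing. Put
\[
F(v):=\int_0^vH(z)\,dz,\qquad M(v):=\sup_{0\le z\le v}H(z)(v-z).
\]
By \eqref{eq:up} and \eqref{eq:low2}, $\Gamma(e^{-v})\le K(1+F(v)/M(v))$. Let $L:=\ln(1/\delta)$, and let $l_k$ be the length of the interval $\{v\in[0,L]:2^k\le H(v)<2^{k+1}\}$.

Suppose $v$ lies in the $k$-th interval, at distance $t>0$ from its left end. Then $F(v)\le2^{k+1}t+\sum_{j<k}2^{j+1}l_j$. Also, $M(v)$ is at least $2^kt$ and at least $2^jl_j$ for each $j<k$, hence at least their geometric mean. Therefore
\[
F(v)/M(v)\le2+2\sum_{j<k}(2^{j-k}l_j/t)^{1/2}.
\]
Integrate over $t\le l_k$, use $2\sqrt{l_jl_k}\le l_j+l_k$, and sum over $k$:
\[
\int_0^L\frac FM\le2L+2\sum_{k}\sum_{j<k}2^{(j-k)/2}(l_j+l_k)\le12L.
\]

iii) Suppose not. Choose $\nu$ and $\rho>e$ with $\Gamma(\delta)\ge2(1+\nu)^2\rho$ for all small $\delta$. Since $H$ is nondecreasing, \eqref{eq:up} gives $C_{\rm c}(e^{-v})\le2(1+\nu)F(v+K_\nu)$. Together with \eqref{eq:low}, this implies
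\[
F(v)\ge\rho H(z)(v-z-K_\nu)
\]
for all large $v$ and all $z\ge0$. Let $\chi$ be the inverse of $\ln F$. It is locally Lipschitz, with $\chi'(t)=(F/H)(\chi(t))$ a.e. Taking $z=\chi(t)$ and $v=\chi(t+1)$ gives, for a.e.\ large $t$,
\[
\chi(t+1)-\chi(t)\le K_\nu+(e/\rho)\chi'(t).
\]
The integral of the left side up to $t$ is at least $\chi(t)-O(1)$. Since $e/\rho<1$, it follows that $\chi(t)=O(t)$, so $F$ grows at least exponentially. But $F(v)\le vH(v)\le KvC_{\rm p}(e^{-v})=e^{o(v)}$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:leak}
Assume (A1)--(A2) and i.i.d.\ intervals. For $0<\varepsilon\le1/2$,
\[
c\varepsilon\le\delta_{\rm p}(\varepsilon)\le\delta_{\rm c}(\varepsilon)\le K\ln(1/\varepsilon)\,\delta_{\rm p}(\varepsilon).
\]
\end{theorem}

\begin{IEEEproof}
Consider a predictive schedule with gap $\delta\le\bar s/2$. By \eqref{eq:tel}, \eqref{eq:nd} and Markov's inequality,
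\[
\E[h_{n+1}+2h_n]\ge\E\|U_n\|_\infty\ge\sigma^2(1-\E R_n/\bar s).
\]
Hence $\avg\E h_n\ge\sigma^2/6$, and \eqref{eq:gap} gives the first inequality. The second is immediate.

For the third, put $\delta:=2\delta_{\rm p}(\varepsilon)$ and $s:=K\delta$, with $K$ from \eqref{eq:c2}. Leaving the batteries empty has bounded gap, so we may assume $s\le1$. By \eqref{eq:c2} and $\delta\ge c\varepsilon$,
\[
b(s)\le\max\{1/\bar\theta,\ \delta/(c\varepsilon)\}\le K\delta/\varepsilon.
\]
Proposition~\ref{prop:ach} supplies a lossless causal schedule $(x,u)$ with gap at most $s$ and capacity $C\le K(\delta/\varepsilon)\ln(1/\varepsilon)$.

Let $\rho:=\varepsilon C/P^{\max}$. If $\rho>1$, empty batteries again prove the claim. Otherwise keep the plans and use
\[
\tilde x=(1-\rho)x,\qquad\tilde u=(1-\rho)(u+\varepsilon x).
\]
This pair is causal and obeys \eqref{eq:dyn}. Each entry of $\tilde u$ lies in $[P^{\min},(1-\rho^2)P^{\max}]$. By (A1), the gap is at most $s+K\varepsilon C\le K\delta\ln(1/\varepsilon)$.
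\end{IEEEproof}

Three comments help to interpret these results.
\begin{enumerate}
\item The predictor's bound \eqref{eq:low} is a maximum over cost levels, because it can prepare for the next excursion of the data. The causal controller stacks a layer for each level, which produces the integral in \eqref{eq:up}. It also guards both ends of the battery at once, which produces the factor $2$.
\item By Theorem~\ref{thm:main}-ii), $C_{\rm p}=o(C_{\rm c})$ is impossible. On a logarithmic scale, the fraction of accuracies at which prediction saves a factor $\rho$ is $O(1/\rho)$.
\item If $D(\theta)=\Theta(\theta^{p})$ as $\theta\to0$, then \eqref{eq:up} and \eqref{eq:low2} make both capacities $\Theta(\delta^{-1/p})$. If $D$ vanishes near zero, then $b$ is bounded, both capacities are $\Theta(\ln(1/\delta))$, and \eqref{eq:up} and \eqref{eq:low} give $\limsup\Gamma\le2$. Thus the square-root and logarithmic laws survive perfect prediction.
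\end{enumerate}

\section{Analytical Tests}

Sharpness is an asymptotic property, so we test it on examples that can be analyzed rigorously.

\subsection{Test Setup}

Take $I=T=1$, $E^{\max}=0$, $u\in[-1,1]$, and a constant consumption of at least one unit. The BS then only buys energy. Its price is $2+\zeta_t$, with $\zeta_t\in[-1,1]$ i.i.d., so (A1) holds.

Let $\Psi$ be nondecreasing, left-continuous and unbounded on $[0,\infty)$, with $\Psi(0)=1/2$ and $\Psi(v)=O(v^\kappa)$ as $v\to\infty$. Let $\zeta$ be symmetric, with
\begin{equation}\label{eq:law}
\PP(|\zeta|\le e^{-v})=\frac1{2\Psi(v)}.
\end{equation}
Then $\lambda=2$, and $R=\E r$ with $r:=|\zeta|+\zeta u$. The only price-optimal rule is $u=-\sgn\zeta$, so (A2) holds.

\begin{lemma}\label{lem:ex}
For this system let $L:=\ln(1/\delta)$ and $L^\pm:=L\pm(\kappa+2)\ln L$. As $\delta\to0$,
\begin{align*}
C_{\rm p}(\delta)&\le\sup_{0\le v\le L^+}\Psi(v)(L^+-v),\\
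C_{\rm c}(\delta)&\ge(2-o(1))\int_0^{L^-}\Psi(v)\,dv.
\end{align*}
\end{lemma}
\begin{IEEEproof}See Appendix D.\end{IEEEproof}

\subsection{Sharpness Results}

\begin{theorem}
Among single-battery systems satisfying (A1)--(A2):

i) one has $\limsup_{\delta\to0}\Gamma(\delta)/\ln\ln(1/\delta)=2$;

ii) for each $\kappa\ge1$, one has polylogarithmic $C_{\rm p}$ and $\liminf_{\delta\to0}\Gamma(\delta)\ge2(1+1/\kappa)^\kappa$;

iii) one has $\delta_{\rm p}(\varepsilon)=O(\varepsilon)$ and $\delta_{\rm c}(\varepsilon)=\Omega(\varepsilon\ln(1/\varepsilon))$.
\end{theorem}

\begin{IEEEproof}
i) Let $L_0=2$ and $L_k=L_{k-1}^2$. Put $\Psi=1/2$ on $[0,2]$ and
\[
\Psi(v)=\frac{L_k^2}{L_k+1-v}\quad\text{for }L_{k-1}<v\le L_k.
\]
On this interval $L_k\le\Psi\le L_k^2=L_{k+1}$. Hence $\Psi$ is nondecreasing, and we may take $\kappa=4$. Choose $\delta$ so that $L^+=L_k$. Lemma~\ref{lem:ex} gives $C_{\rm p}(\delta)\le L_k^2$, while
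\[
C_{\rm c}(\delta)\ge(2-o(1))L_k^2\ln\frac{L_k+1-L_{k-1}}{1+12\ln L}.
\]
The last logarithm is $(1-o(1))\ln L$. Theorem~\ref{thm:main} gives the reverse inequality.

ii) Take $\Psi(v)=\max\{1/2,v^\kappa\}$. The two bounds of Lemma~\ref{lem:ex} are asymptotic to $\kappa^\kappa L^{\kappa+1}/(\kappa+1)^{\kappa+1}$ and $2L^{\kappa+1}/(\kappa+1)$.

iii) This example is a storage analogue of the effect found in~\cite{SSX}. In place of \eqref{eq:law}, let $\zeta=1$ with probability $1/3$ and $\zeta=0$ otherwise. Then $\lambda=2$ and $r=\zeta(1+u)$. Price-optimal rules have $u=-1$ when $\zeta=1$, so (A2) holds. The gap is $\avg\E[r_t+2\varepsilon x(t)]$.

The function $\phi(x):=e^{-2(x+1)}/2$ is decreasing and $1$-Lipschitz on $[-1,\infty)$. When $\zeta_t=1$, it follows that
\[
r_t+\phi(x(t+1))\ge\phi(x(t)-1)=e^2\phi(x(t)).
\]
For a causal schedule, $x(t)$ is independent of $\zeta_t$. Thus $\E[r_t+\phi(x(t+1))]\ge2\E\phi(x(t))$. Averaging shows that the gap is at least $\min_{x\ge0}[\phi(x)+2\varepsilon x]=\Omega(\varepsilon\ln(1/\varepsilon))$.

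For a predictive schedule, let $C=1/(4\varepsilon)$. Put $\bar u_t=3/4$ if $\zeta_t=0$ and $\bar u_t=-1$ otherwise. Solve
\[
x(t)=\min\{C,\,(x(t+1)-\bar u_t)^+\}
\]
backward from $x(N)=0$, and take the increasing limit as $N\to\infty$. Then $x(t)\le\sup_{j\ge t}(-\sum_{t\le i<j}\bar u_i)$. This supremum has finite mean because $\E\bar u_t=1/6>0$. The charge $u(t)=x(t+1)-x(t)+\varepsilon x(t)$ lies in $[-1,1]$, and
\[
r_t\le\mathbf 1\{x(t)=C\}+\varepsilon x(t)\le5\varepsilon x(t).
\]
The gap is therefore $O(\varepsilon)$.
\end{IEEEproof}

\section{Conclusions}

For convex two-scale systems with i.i.d.\ intervals that satisfy (A1)--(A2), predictive scheduling saves at most a factor $(2+o(1))\ln\ln(1/\delta)$ of lossless capacity. This bound is sharp, although the saving is bounded on average over accuracies. Under leakage, prediction can improve the order of the smallest gap, by at most a logarithmic factor. Degenerate systems with several batteries and dependence across intervals are not covered here. Nor have we addressed the cost of computing or learning the rules used by the controller.

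\appendix
\subsection{Proof of Lemma \ref{lem:D}}

We use Hoeffding's lemma: $\E e^{\theta Y}\le\exp(\theta\E Y+\theta^2/2)$ if $|Y|\le1$.

By Jensen's inequality, the feasible set in \eqref{eq:D} shrinks as $\theta$ grows, so $D$ is nondecreasing. For $\theta_1>\theta$, scaling all charges by $\theta/\theta_1$ shows that $D(\theta_1)\le D(\theta)+K(1-\theta/\theta_1)$. Thus $D$ is continuous. For $\rho=\theta/(2\gamma)\le1$, the rule $(1-\rho)a_0+\rho a_w$ is feasible by Hoeffding's lemma. Hence $D(0+)=0$.

Take $w$ as in the second part of (A2), normalized to be a unit vector. If $D(\theta,w)=0$ for all $\theta$, the nested weakly compact sets $\{R=0,\ \E e^{\theta w'U}\le1\}$ have a common point. That rule has $w'U\le0$ a.s., which is excluded. So $D\not\equiv0$, and any $\bar\theta$ slightly above $\inf\{\theta:D(\theta)>0\}$ has the stated property.

i) Start from a minimizer in \eqref{eq:D} and keep its plan $E$. Define
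\[
r_\tau(u):=f_\tau(E,u)-\lambda'u-\min_{v}[f_\tau(E,v)-\lambda'v],
\]
with $v$ ranging over admissible charges. This function is nonnegative, convex and $\mathcal F_\tau$-measurable. We have $R=R^\circ+\sum_\tau\E r_\tau(u_\tau)$, where $R^\circ\ge0$ is the excess cost of plan $E$ with pointwise minimizing charges.

For $k=T-1,\ldots,1$ in turn, let $G:=\exp(\theta w'\sum_{\tau>k}u_\tau)$ and replace each $u_\tau$ with $\tau\le k$ by
\[
\E[Gu_\tau|\mathcal F_k]\,/\,\E[G|\mathcal F_k].
\]
Apply conditional Jensen under the measure with density proportional to $G$. It shows that $\E e^{\theta w'U}$ does not increase. Since $e^{-\theta}\le G\le e^\theta$, it also shows that each $\E r_\tau(u_\tau)$ grows by a factor of at most $e^{2\theta}$. Step $k$ makes $u_k$ $\mathcal F_k$-measurable, and later steps leave it unchanged. The final rule is therefore causal.

ii) Let $a$ be a minimizer in \eqref{eq:D}. We have $e^z\ge1+z+cz^2$ for $|z|\le\bar\theta$, so \eqref{eq:nd} gives $\E w'U\le-c\theta$. The rule $(1-\rho)a_0+\rho a$ has excess cost at most $\rho D(\theta)$ and $\E w'U\le-c\rho\theta$. By Hoeffding's lemma it is feasible for the exponent $c\rho\theta$.

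\subsection{Proof of Proposition \ref{prop:ach}}

\emph{Feasibility.} The function $Z$ satisfies $\|y\|_\infty\le Z(y)$, $\|\nabla Z\|_1\le1$ and $U'\nabla^2Z\,U\le\|U\|_\infty^2/d$. If $Z\ge z_0$, then $\sum_i\cosh(y_i/d)\ge2I$. Since $\cosh z-|\sinh z|\le1$, it follows that $\rho:=\|\nabla Z\|_1\ge1/2$.

Let $Z_n$ be the value at time $nT$, and $\Delta:=Z_{n+1}-Z_n$. Then $Z_0<z_0$ and $|\Delta|\le1$. Taylor's formula and the choice of $\mathcal W$ give
\begin{equation}\label{eq:inc}
\Delta\le\rho\,w'U_n+1/d\qquad\text{if }Z_n\ge z_0.
\end{equation}
Take $A\ge2\bar\theta/\gamma$, so that $1/d\le\gamma/2$. Then $\Delta\le0$ whenever $Z_n\ge z_{\bar k+1}$. Hence $Z_n\le z_{\bar k+1}+1$ for all $n$, and $|x_i(t)-C/2|\le z_{\bar k+1}+2=C/2$ in every slot.

\emph{Drift.} Fix $k\le\bar k$, and write $\theta=\theta(s_k)$ and $\vartheta=\theta/(1+\nu)$. Condition on a history with $Z_n\ge z_k$. Whichever rule is used, $Y:=w'U_n$ satisfies $\E e^{\theta Y}\le1$ and $\E Y^2\ge\sigma^2$.

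The function $\varphi(t):=\E e^{t\theta Y}$ thus has $\varphi(0)=1$, $\varphi(1)\le1$ and $\varphi''\ge c\theta^2$ on $[0,1]$. At $t=\rho/(1+\nu)\in[1/4,1/(1+\nu)]$ we get $\varphi(t)\le1-c_\nu\theta^2$. Also $1/d\le\theta/A$. For $A$ large in terms of $\nu$, \eqref{eq:inc} then gives
\begin{equation}\label{eq:drift}
\E[e^{\vartheta\Delta}\,|\,\text{history}]\le1-c_\nu\theta^2.
\end{equation}

\emph{Occupation of the layers.} Let $\psi(v):=e^{v^+}-1-v^+$ and $v_n:=\vartheta(Z_n-z_k-1)$. If $Z_n<z_k$, then $\psi(v_n)=\psi(v_{n+1})=0$. Otherwise we use that $\psi$ is nondecreasing and $\psi(v)\le e^v-1-v$, which gives
\begin{multline*}
\psi(v_{n+1})-\psi(v_n)\le(e^{v_n^+}-1)(e^{\vartheta\Delta}-1)\\+(e^{\vartheta\Delta}-1-\vartheta\Delta).
\end{multline*}
By \eqref{eq:drift}, the conditional mean of the right side is at most $\theta^2[K-c_\nu(e^{v_n^+}-1)]$. Since $\psi\ge0$ and $\psi(v_0)=0$, summing gives
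\[
\sum_{n<N}\E\bigl[e^{v_n^+}\mathbf 1\{Z_n\ge z_k\}\bigr]\le K_\nu\sum_{n<N}\PP(Z_n\ge z_k),
\]
where $K_\nu$ does not depend on $B$.

Put $\pi_k:=\avg\PP(Z_n\ge z_k)$. On $\{Z_n\ge z_{k+1}\}$ we have $v_n\ge(1+\nu)B$, so $\pi_{k+1}\le K_\nu e^{-(1+\nu)B}\pi_k$. Choose $B$ with $e^{\nu B}\ge2K_\nu$ and $\nu B\ge\bar\theta$. Then $\pi_k\le2^{-k}e^{-kB}$ for $k\le\bar k+1$. By \eqref{eq:gap} and Lemma~\ref{lem:D}-i),
\[
\text{gap}\le K\sum_{k\le\bar k}\pi_ks_k+K\pi_{\bar k+1}\le K\delta.
\]

\emph{Capacity.} Since $1\le\nu Bb(s_k)$, we have $z_{k+1}-z_k\le(1+4\nu)Bb(s_k)$. For $k\ge1$, $Bb(s_k)\le\int_{s_{k-1}}^{s_k}b(s)\,ds/s$. Hence
\[
C\le2(1+4\nu)\int_\delta^1b(s)\frac{ds}s+K_\nu b(\delta).
\]
Finally, run the algorithm with $\nu/4$ and $\delta/K$. By \eqref{eq:b}, the change in $\delta$ adds at most $K_\nu b(\delta)$. This proves \eqref{eq:up}.

\subsection{Proof of Proposition \ref{prop:conv}}

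Fix $\theta\le\bar\theta$ and a unit $w$ with $D:=D(\theta,w)>0$. Let $a^*$ be a minimizer in \eqref{eq:D}, and let $Y$ be its value of $w'U$. Thus $Y$ is a function of the data of one interval.

\emph{A one-interval inequality.} Since $a_w$ is strictly feasible, there is $\mu\ge0$ such that $a^*$ minimizes
\[
R(a)+(\mu/\theta)\,(\E e^{\theta w'U}-1)
\]
over all rules, with minimum value $D$. Testing with $a_w$ gives $\mu\le K\theta/(1-e^{-\theta\gamma})\le K$. Testing with $a_0$ gives $\mu>0$, so $\E e^{\theta Y}=1$. Move from $a^*$ toward any rule $a$, use convexity of $R$, and let the step tend to zero. This yields
\begin{equation}\label{eq:vi}
D\le R(a)+\mu\,\E[e^{\theta Y}(w'U-Y)].
\end{equation}

Let $m:=\E[Ye^{\theta Y}]\le1$. We have $1-e^z+ze^z\ge cz^2$ for $|z|\le\bar\theta$. Taking $z=\theta Y$ and using \eqref{eq:nd} gives $m\ge c\theta$.

\emph{Truncated weights.} Let $V\ge V_\nu$, with $V_\nu$ chosen below. Put $\bar V:=(1+\nu)V$ and $W:=\lceil V/(\theta m)\rceil$. Then $V\le W\theta m\le V+\bar\theta$ and $W\theta^2\le KV$. For $j$ in the window $\{n,\ldots,n+W-1\}$, define
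\begin{gather*}
Y_j:=Y(\xi_j),\qquad S:=\theta\sum_jY_j,\\
\ell:=e^{\min\{S,\bar V\}},\qquad\ell_j:=e^{\min\{S-\theta Y_j,\bar V\}}.
\end{gather*}
The weight $\ell_j$ does not depend on $\xi_j$.

Under the probability measure with density $e^S$, the $Y_j$ are i.i.d.\ with mean $m$. If $\nu V\ge4\bar\theta$, Chebyshev's inequality gives
\[
q:=\E\bigl[e^S\mathbf 1\{S>\bar V-\bar\theta\}\bigr]\le\frac{W\theta^2}{(\nu V-2\bar\theta)^2}\le\frac K{\nu^2V}.
\]
Both $\ell$ and $\ell_je^{\theta Y_j}$ equal $e^S$ when $S\le\bar V-\bar\theta$. In all cases their logarithms are at most $S$ and differ by at most $\theta$. Hence
\begin{equation}\label{eq:err}
\E|\ell_je^{\theta Y_j}-\ell|\le\theta q,\qquad\E\ell\le1,
\end{equation}
and $p:=\E\ell_j=\E[\ell_je^{\theta Y_j}]\ge1-q$. Since $\theta\le Km$, we can choose $V_\nu$ so that
\begin{equation}\label{eq:gain}
p\ge\frac12,\qquad W(pm-\theta q)\ge\frac V{(1+\nu)\theta}.
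\end{equation}

\emph{Testing the schedule.} Freeze all intervals except $j$, and apply \eqref{eq:vi} to the resulting rule. Multiply by $\ell_j$, which is a function of the frozen data. Take expectations and sum over the window. Since $\ell_j\le e^{\bar V}$ and $\E[\ell_je^{\theta Y_j}Y_j]=pm$, \eqref{eq:err} gives
\begin{multline*}
WpD\le e^{\bar V}\sum_j\E R_j+\mu\,\E\Bigl[\ell\,w'\sum_jU_j\Bigr]\\-\mu W(pm-\theta q).
\end{multline*}
By \eqref{eq:tel}, the middle expectation is at most
\[
\min\{C,\ e^{\bar V}\E[h_n+h_{n+W}]\}+\varepsilon e^{\bar V}\sum_j\E h_j.
\]
Average over the starting interval $n$, and use \eqref{eq:gap}, \eqref{eq:gain} and $\mu\le K$:
\begin{multline*}
\frac{WD}2\le KWe^{\bar V}\delta\\+\mu\left[\min\Bigl\{C,\frac{2e^{\bar V}\delta}{\beta\varepsilon}\Bigr\}-\frac V{(1+\nu)\theta}\right].
\end{multline*}
For $\varepsilon=0$ the minimum is read as $C$. Thus $D\le Ke^{\bar V}\delta$ whenever the bracket is nonpositive.

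This is the case for $V=\max\{V_\nu,(1+\nu)\theta C\}$, which gives $D\le K_\nu\delta e^{(1+\nu)^2\theta C}$. Replacing $\nu$ by $\nu/3$ proves \eqref{eq:c1}. It is also the case for $\nu=1/2$, $V=V_{1/2}$ and $\theta\delta\le c\varepsilon$, which proves \eqref{eq:c2}. All constants are uniform in $w$.

\subsection{Proof of Lemma \ref{lem:ex}}

\emph{Predictive bound.} Let $C$ be the stated supremum. Minimize $\sum_{t<N}r_t$ over $N$ slots with free endpoints. By linear programming duality, the minimum equals
\[
\max_p\Bigl\{\sum_{t<N}\int_0^{p_t}\sgn(\zeta_t-z)\,dz-C\sum_{t\le N}(p_t-p_{t-1})^+\Bigr\},
\]
where $p_{-1}=p_N=0$. The second sum is the integral over $z$ of the number of upcrossings of level $z$. Thus a level $z>0$ contributes $\sum_{t\in\mathcal J}\sgn(\zeta_t-z)-C$ for each maximal run $\mathcal J$ of $\{t:p_t>z\}$.

For every $p$, the total contribution of level $z$ is at most $N$, and is nonpositive if $z>1$. It is also at most $\sum_{t<N}(S_t-C)^+$, where $S_t$ is the supremum of the walk with steps $\sgn(\zeta_i-z)$, $i\ge t$.

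For a.e.\ $z=e^{-v}$, these steps have mean $-1/(2\Psi(v))$. Hoeffding's lemma and the maximal inequality give $\PP(S_t>y)\le e^{-y/\Psi(v)}$. Hence $\E(S_t-C)^+\le\Psi(v)e^{-C/\Psi(v)}$. Negative levels are symmetric. The expected minimum per slot is therefore at most
\begin{multline*}
2e^{-L^+}+2\int_0^{L^+}\Psi(v)e^{-v-C/\Psi(v)}\,dv\\
\le2e^{-L^+}\bigl(1+L^+\Psi(L^+)\bigr)=o(\delta).
\end{multline*}
Concatenate optimal blocks, inserting $\lceil C\rceil$ slots between them to reach the next initial state. Since $r_t\le2$, the gap is below $\delta$ for large $N$.

\emph{Causal bound.} Fix $\nu\in(0,1/2)$, and take $v_0\ge1$ with $(1-\nu)\Psi(v_0-1)\ge2/\nu$. Put $y_0:=(1-\nu)\int_{v_0-1}^{L^-}\Psi$. For $y\le y_0$, define the decreasing function $v(y)\ge v_0$ by
\[
y=(1-\nu)\int_{v(y)-1}^{L^-}\Psi(z)\,dz.
\]
Then $|v'|=1/((1-\nu)\Psi(v-1))\le\nu/2$ a.e. Let $\phi$ be a primitive of $e^{-v(y)}$. It is increasing and convex.

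Suppose $C/2+1\le y_0$. For $|y|\le C/2$, put $v_1:=v(y+1)$ and
\begin{multline*}
\Theta(y):=\tfrac12[\phi(y+1)+\phi(y-1)]-\phi(y)\\-\E(\phi'(y+1)-|\zeta|)^+.
\end{multline*}
On $[y-1,y+1]$ we have $v_1\le v\le v_1+\nu$, so $\phi''\ge e^{-v_1-\nu}/((1-\nu)\Psi(v_1))$ a.e. By \eqref{eq:law}, the expectation is at most $e^{-v_1}/(2\Psi(v_1))$. Since $e^{-\nu}>1-\nu$,
\[
\Theta(y)\ge c_\nu e^{-v_1}/\Psi(v_1)>0.
\]
If $y\ge0$, then $v_1\le L^-+1$, and so $\Theta(y)\ge2\delta$ for small $\delta$.

Let $\tilde\phi(y):=\phi(y)+\phi(-y)$. If $\zeta<0$, then $r=|\zeta|(1-u)$, and convexity gives
\[
r+\tilde\phi(y+u)\ge\tilde\phi(y+1)-2(\phi'(y+1)-|\zeta|)^+.
\]
The mirror inequality holds if $\zeta>0$. For a causal schedule, $y_t:=x(t)-C/2$ is independent of $\zeta_t$. Hence
\[
\E[r_t+\tilde\phi(y_{t+1})-\tilde\phi(y_t)]\ge\E[\Theta(y_t)+\Theta(-y_t)]\ge2\delta.
\]
The gap is then at least $2\delta$. It follows that $C_{\rm c}(\delta)\ge2y_0-2$. Letting $\delta\to0$ and then $\nu\to0$ completes the proof.

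\begin{thebibliography}{99}
\bibitem{Wang} X. Wang, X. Chen, T. Chen, L. Huang, and G. B. Giannakis, ``Two-scale stochastic control for integrated multipoint communication systems with renewables,'' \emph{IEEE Trans. Smart Grid}, 2018; arXiv preprint, Feb. 2016.
\bibitem{Urg} R. Urgaonkar, B. Urgaonkar, M. J. Neely, and A. Sivasubramaniam, ``Optimal power cost management using stored energy in data centers,'' in \emph{Proc. ACM SIGMETRICS}, 2011.
\bibitem{Qin} J. Qin, Y. Chow, J. Yang, and R. Rajagopal, ``Control of generalized energy storage networks,'' arXiv:1504.05661, 2015.
\bibitem{BG} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{Neely} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{HN} L. Huang and M. J. Neely, ``Utility optimal scheduling in energy harvesting networks,'' arXiv:1012.1945, 2010.
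\bibitem{SK} R. Srivastava and C. E. Koksal, ``Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage,'' arXiv:1009.0569, 2010.
\bibitem{Huang} L. Huang, S. Zhang, M. Chen, and X. Liu, ``When backpressure meets predictive scheduling,'' arXiv:1309.1110, 2013.
\bibitem{SSX} J. Spencer, M. Sudan, and K. Xu, ``Queuing with future information,'' \emph{Ann. Appl. Probab.}, vol. 24, 2014.
\bibitem{LS} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' \emph{Stochastic Process. Appl.}, vol. 125, 2015.
\bibitem{Li} S. Li, A. Shetty, K. Poolla, and P. Varaiya, ``Optimal resource procurement and the price of causality,'' arXiv:1906.02907, 2019.
\bibitem{Correa} J. Correa, A. Cristi, P. D\"utting, M. Hajiaghayi, J. Olkowski, and K. Schewior, ``Trading prophets,'' in \emph{Proc. ACM EC}, 2023.
\bibitem{STARS} J. Anunrojwong, A. Kumar, and R. Kumar, ``Trading with the STARS: Algorithm design \& spectrum of fundamental limits for trading with storage,'' arXiv:2610.07285, 2026.
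\bibitem{KP} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol. 47, 2000.
\bibitem{Brustle} J. Brustle, J. Correa, P. D\"utting, and V. Verdugo, ``The competition complexity of dynamic pricing,'' in \emph{Proc. ACM EC}, 2022.
\bibitem{DNK} V. Deulkar, J. Nair, and A. A. Kulkarni, ``Sizing storage for reliable renewable integration: A large deviations approach,'' arXiv:1904.04771, 2019.
\end{thebibliography}

\end{document}
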